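# An exact k-median algorithm based on connectivity in the presence of outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**
Under the connectivity cost, one node serves another at the price of the longest edge between them in a minimum spanning tree (MST). Wan, Zhang, Guo and Miao proved that a greedy rule solves the resulting $k$-median problem on $n$ nodes in $O(kn^2)$ time, and later work needs only $O(n\log n)$ time once the MST is known. Both results serve every node, so distant outliers capture the medians. We solve the problem in which $z$ outliers are chosen together with the $k$ medians. Some optimal solution keeps all but at most $z$ of the greedy medians, and this bound is sharp. Given the MST, an optimal solution is found in $O(n\log n+z^3\log(z+1))$ time for every $k$, and never in more than $O(kn^2)$ time. For $z\le n^{1/3}$ the time is $O(n\log n)$, which is optimal for algebraic computation trees when $k+z\le n/2$. For every $z$, one additional median suffices to reach the optimal cost in $O(n\log n)$ time.

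**Keywords** Connectivity · Clustering · $k$-medians · Outliers · Ultrametric

## 1 Introduction

Partition-based clustering selects $k$ servers, called medians, and minimizes the total cost of serving the data. For general distances this is NP-hard. Wan et al. [1] measure the cost by connectivity, which suits clusters of irregular shape. Their main theorem [1, Theorem 2] says that adding the best server $k$ times gives a global optimum, and their algorithm takes $O(kn^2)$ time.

The connectivity cost is an ultrametric. Draganov et al. [2] have since solved the $k$-median problem in any ultrametric, given its hierarchy, in the time needed for sorting. From an MST this gives $O(n\log n)$ time, the best bound we know.

The model has a weakness, pointed out in [1, Section 5.3]. A sufficiently distant node receives its own server, and two real clusters are then merged. The advice in [1] is to remove noise beforehand, but the optimality theorem does not say which nodes to remove. Three questions arise.

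1. How much of the greedy solution survives when the best $z$ nodes are removed?
2. Can servers and outliers be optimized together as quickly as servers alone?
3. Can the bound $O(n\log n)$ be lowered for a single value of $k$?

Our results are as follows. All algorithms are deterministic and start from the MST.

1. Some optimal solution with $z$ outliers contains at least $k-z$ of the greedy medians. This is sharp for all $z<k$ (Theorem 1).
2. The changes can be confined to $O(z\log(z+1))$ subtrees of the MST, which can be identified in advance (Theorem 2). This gives an exact algorithm with running time $O(n\log n+z^3\log(z+1))$, and also $O(kn^2)$ (Theorem 3). The case $z=0$ is the problem of [1], and up to $n^{1/3}$ outliers are handled within the best known time for that case.
3. For every $z$, at most $k+1$ servers whose cost does not exceed the optimum for $k$ servers are found in $O(n\log n)$ time (Theorem 4).
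4. Algebraic computation trees need $\Omega(n\log n)$ steps for the exact problem whenever $k+z\le n/2$, even for $k=1$ and $z=0$ (Theorem 5).

Section 2 reviews earlier work. Section 3 develops the theory and Section 4 the algorithms. Section 5 gives the lower bound and the limitations, and Section 6 concludes.

## 2 Related work

Earlier research falls into two groups, according to whether outliers are allowed.

Without outliers, Tamir [3] solved the $k$-median problem on trees in $O(kn^2)$ time. Cohen-Addad et al. [4] gave an optimal greedy algorithm on hierarchically separated trees. Wan et al. [1] treated the connectivity cost, and Draganov et al. [2] treated all ultrametrics. The sorting lower bound in [2] concerns solving the problem for all $k$ at once, whereas ours concerns one $k$.

The formulation with $z$ outliers is due to Charikar et al. [5]. In general metrics, Chen [6] and Krishnaswamy et al. [7] obtained constant-factor approximations, and both works also yield approximate solutions with $k+1$ servers. In doubling metrics, Cohen-Addad et al. [8] gave an approximation scheme that slightly exceeds the outlier budget.

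The closest exact method is the dynamic program of Chekuri and Gupta [9]. It divides an MST into $k$ subtrees and at most $z$ outliers in polynomial time, and by Section 3.1 it applies to our problem. Such programs keep, at every node, a table indexed by the numbers of servers and outliers. We know of no earlier exact algorithm whose time is near-linear in $n$ plus a function of $z$ alone.

Several of our tools are known. Lemma 1 is the outlier-free theorem of [1, 2], written with the cost decreases used in [2, 4]. Lemma 2 is an exchange property of the kind used for valuated matroids [10] and phylogenetic diversity [11]. Keeping about $z/s$ items of each size $s$ is a standard knapsack device, and passing one table through a tree from left to right goes back to Johnson and Niemi [12]. Theorem 4 uses the penalty relaxation of [5]. The new part is the description of an optimal solution with outliers and the resulting reduction of the problem.

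## 3 Clustering theory with outliers

### 3.1 A k-median problem with outliers

Let $X$ be a set of $n$ nodes with a symmetric nonnegative dissimilarity. Let $d(x,y)$ be the largest weight on the MST path from $x$ to $y$, with $d(x,x)=0$. By [1, Theorem 1], this is also the minimum, over all paths from $x$ to $y$, of the largest weight. Put $d(y,S)=\min_{x\in S}d(y,x)$. Running times count arithmetic operations and comparisons on real numbers.

**Definition 1** Let $k\ge1$, $z\ge0$ and $k+z\le n$. A *solution* is a pair $(S,O)$ of subsets of $X$ with $|S|=k$ and $|O|=z$. The nodes of $S$ are *servers*, those of $O$ are *outliers*, and those outside $O$ are *inliers*. The total cost is
$$\mathrm{Tcost}(S,O)=\sum_{y\notin O}d(y,S),$$
and its minimum is $\mathrm{OPT}(k,z)$.

Given $S$, it is best to discard $z$ farthest nodes. These can be found by running Prim's algorithm on the MST from the whole set $S$ and stopping when $n-z$ nodes are reached. Indeed, while a node $y$ is unreached, some edge of weight at most $d(y,S)$ leaves the reached set. So nodes are reached in nondecreasing order of $d(\cdot,S)$, and each inlier $y$ is joined to a server through inliers by edges of weight at most $d(y,S)$.

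The resulting clusters are subtrees of the MST. Deleting nodes cannot lower a connectivity cost, so the optimum is also unchanged if connectivity is recomputed after the outliers are deleted.

Our results apply to every finite ultrametric, since it equals its own connectivity cost. They apply to the $k$-means objective $\sum d(y,S)^2$ after squaring the edge weights.

### 3.2 The merge tree and the order of the nodes

Insert the MST edges one at a time by nondecreasing weight. The $n$ successive partitions of $X$ are the *stages*, and their members are the *components*. The components form a binary tree with root $X$.

The *level* $h(C)$ is the weight of the edge that creates $C$, and is $0$ for a single node. For $C\ne X$, let $h^+(C)$ be the level of its parent and put $\ell(C)=h^+(C)-h(C)$. The *weight* of $C$ is $|C|\ell(C)$.

For nonempty $S$, the cost $d(y,S)$ is the level of the smallest component that contains $y$ and meets $S$. Therefore
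$$d(y,S)=\sum_{C\ni y,\ C\cap S=\emptyset}\ell(C),\qquad 
\mathrm{Tcost}(S,O)=\sum_{C\cap S=\emptyset}|C\setminus O|\,\ell(C).\tag{1}$$

For $C\ne X$ with children $C_1,C_2$, define
$$H(C)=|C|\ell(C)+\max\{H(C_1),H(C_2)\},$$
where the maximum is omitted for a single node. Each component with children *prefers* one child of largest $H$. Following preferred children from $C$ ends at a node, the *leader* of $C$. Thus $H(C)$ is the total weight of the components inside $C$, including $C$, that have the same leader.

The components led by $x$ form a chain from $\{x\}$ up to a component $\mathrm{top}(x)$. The *gain* of $x$ is $\gamma(x)=H(\mathrm{top}(x))$, and the leader of $X$ has gain $\infty$. Order the nodes by decreasing gain, breaking ties by decreasing $|\mathrm{top}(x)|$ and then arbitrarily. A *prefix* of a set consists of its first few nodes in this order. Let $G_j$ be the prefix of $X$ of length $j$.

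**Lemma 1** *Let $Q$ be a component.*

(a) *The leader of $Q$ is its first node.*

(b) *For $1\le j\le|Q|$, the prefix of $Q$ of length $j$ minimizes $\sum_{y\in Q}d(y,R)$ over the $j$-element sets $R\subseteq Q$. The minimum, denoted $c_Q(j)$, is the sum of the gains of the other nodes of $Q$.*

***(see Proof 1)***

In particular, every $G_j$ is optimal without outliers. So $G_1\subset G_2\subset\cdots$ is a run of the greedy rule of [1].

### 3.3 The greedy medians under outliers

**Theorem 1** *Let $G$ be any optimal set of $k$ medians without outliers. Some optimal solution $(S,O)$ with $z$ outliers satisfies $|G\setminus S|\le z$. For every $z<k$ there is an instance in which $|G\setminus S|\ge z$ for all such $G$ and all optimal $(S,O)$.*

***(see Proof 2)***

Theorem 1 bounds the number of changes. Next we determine where they can occur.

### 3.4 The equivalent problem

Let $z\ge1$, $G=G_k$ and $G^+=G_{k+z}$. The *owner* of a node $y$ is the leader of the smallest component that contains $y$ and meets $G$. By Lemma 1(a), it is a node of $G$ nearest to $y$. For $g\in G$, the *cell* $V_g$ is the set of nodes owned by $g$. Put
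$$v(g)=\sum_{y\in V_g}d(y,g).$$
Number the nodes of $G$ by nonincreasing $v(g)$, and call this number the *rank*.

Two facts follow from the definition. If a component meets $G$, it contains the owners of all its nodes. If a component contains at most one node of $G$, it lies in one cell.

Take the earliest stage in which at most $2z$ components miss $G$, and call its components *blocks*. There are at least two and at most $k+2z$ blocks. We mark blocks in four rounds.

**M1.** Mark each block that misses $G$, each block that contains the owner of such a block, and each block that meets $G^+\setminus G$.

Call the remaining blocks *plain*. A plain block $Q$ meets $G$, satisfies $G^+\cap Q=G\cap Q$, and is the union of the cells $V_g$ with $g\in G\cap Q$.

**M2.** For each $s=1,\dots,z$, consider the nodes $g\in G$ in plain blocks with $|V_g|=s$. Mark the blocks of the $\lfloor z/s\rfloor+2$ such nodes of smallest rank, or of all of them if there are fewer.

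**M3.** Mark each block whose sibling in the merge tree is a union of blocks marked in M1 or M2.

**M4.** For each $s=1,\dots,z$, consider the blocks $Q$ not marked in M1–M3 that have $|Q|\ge s$ and contain exactly one node $g$ of $G$. If there are any, mark one that minimizes
$$e_s(Q)=(|Q|-s)h^+(Q)-v(g).$$

Round M1 marks at most $5z$ blocks, and M2 marks $O(z\log(z+1))$. Round M3 at most triples the count, since a binary forest has fewer than twice as many vertices as leaves. Round M4 adds at most $z$. So the number $N$ of marked blocks satisfies
$$N=O\big(\min\{k+z,\ z\log(z+1)\}\big).\tag{2}$$

The equivalent problem is to minimize $\mathrm{Tcost}(S,O)$ over the solutions that satisfy the following constraints.

**Constraint 1.** $|G\setminus S|\le z$.

**Constraint 2.** If a block $Q$ meets $S$, then it contains no outlier, and $S\cap Q$ is a prefix of $Q$ whose length $j$ satisfies
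$$\max\{1,|G\cap Q|\}\le j\le\max\{1,|G^+\cap Q|\}.$$

**Constraint 3.** Every unmarked block meets $S$.

Constraints 2 and 3 force each unmarked block to keep exactly its greedy medians and all its nodes.

**Theorem 2** *For $z\ge1$, some solution of cost $\mathrm{OPT}(k,z)$ satisfies Constraints 1–3.*

***(see Proof 3)***

### 3.5 Relevant proofs

#### 3.5.1 Proof 1 – Lemma 1

(a) Let $x\in Q$ be different from the leader. Then $\mathrm{top}(x)$ is the non-preferred child of a component $D\subseteq Q$. The leader $x'$ of $D$ has $\gamma(x')\ge\gamma(x)$ and $|\mathrm{top}(x')|>|\mathrm{top}(x)|$. So $x$ is not first in $Q$.

(b) By (1), the cost of $R$ is the total weight of the components inside $Q$ that miss $R$. Suppose that some component $C\subseteq Q$ meets $R$ although its leader is not in $R$, and take a minimal such $C$. Its preferred child $C_1$ misses $R$. Its other child $C_2$ meets $R$, so the leader $x$ of $C_2$ is in $R$.

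Replace $x$ by the leader of $C$. A component that loses its last server lies inside $C_2$ and, by minimality, is led by $x$. So the cost changes by at most $H(C_2)-H(C_1)\le0$. By (a), the sum of the positions of the servers decreases.

After finitely many replacements, a component inside $Q$ meets $R$ exactly when its leader is in $R$. The cost is then $\sum_{x\in Q\setminus R}\gamma(x)$. The prefix has this property by (a), and it minimizes this sum. □

#### 3.5.2 Proof 2 – Theorem 1

**Lemma 2** *Let $S,T\subseteq X$ be nonempty and of equal size. There is a bijection $\pi:S\setminus T\to T\setminus S$ with the following property. For every $J\subseteq S\setminus T$, the sets $S_J=(S\setminus J)\cup\pi(J)$ and $T_J=(T\setminus\pi(J))\cup J$ satisfy*
$$d(y,S_J)+d(y,T_J)\le d(y,S)+d(y,T)\qquad\text{for all }y\in X.$$

*Proof of Lemma 2* Visit the components from the leaves upward. In each one, pair unpaired nodes of $S\setminus T$ with unpaired nodes of $T\setminus S$ until one kind runs out. This defines $\pi$.

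A component that meets both $S$ and $T$ contains a common node or a whole pair, so it meets both $S_J$ and $T_J$. A component that meets $S\cup T$ meets $S_J\cup T_J$, which is the same set. Now apply (1). □

For $g$ in a set $T$, let $K_T(g)$ be the largest component whose only node of $T$ is $g$. For fixed $T$, these components are pairwise disjoint.

**Lemma 3** *Let $G$ be an optimal set of $k$ medians without outliers. Among the server sets of optimal solutions with $z$ outliers, let $S$ minimize $|G\setminus S|$. If $(S,O)$ is optimal and $g\in G\setminus S$, then $O$ meets $K_G(g)$.*

*Proof of Lemma 3* Suppose not. Apply Lemma 2 to $S$ and $G$, and exchange only the pair that contains $g$. Call the resulting sets $S'$ and $G'$.

Let $y\in O$. The smallest component containing $y$ and $g$ strictly contains $K_G(g)$, so it contains another node of $G$. Hence $d(y,G')\le d(y,G)$. Adding these inequalities to those of Lemma 2 for $y\notin O$ gives
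$$\mathrm{Tcost}(S',O)+\mathrm{Tcost}(G',\emptyset)\le \mathrm{Tcost}(S,O)+\mathrm{Tcost}(G,\emptyset).$$
Since $G$ is optimal, $(S',O)$ is optimal too. But $|G\setminus S'|<|G\setminus S|$, a contradiction. □

*Proof of Theorem 1* The upper bound follows from Lemma 3, because the components $K_G(g)$ are disjoint.

For sharpness, take $p=k+z$ pairs of nodes, with dissimilarity $0$ inside a pair and $1$ between pairs. Add $z$ far nodes, each at dissimilarity $2p+1$ from all other nodes. Since $z<k$, every optimal $G$ contains all the far nodes.

In an optimal solution with $z$ outliers, each far node is a server or an outlier. If $j$ of them are servers, the cost is at least
$$2(p-k+j)-j=2(p-k)+j.$$
The cost $2(p-k)$ is attainable, so $j=0$. □

#### 3.5.3 Proof 3 – Theorem 2

Among the server sets of optimal solutions, choose $S$ to minimize lexicographically
$$\Big(|G\setminus S|,\ \ \sum_{g\in G\setminus S}\mathrm{rank}(g),\ \ \sum_{x\in S}\mathrm{position}(x)\Big).\tag{3}$$
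Lemma 3 applies to $S$, so Constraint 1 holds.

**The outliers.** The maximal components that miss $S$ partition $X\setminus S$. They have distinct parents, and every node of such a component $U$ has cost $h^+(U)$. List them by the time at which their parents are created, latest first, and stop as soon as the list contains at least $z$ nodes.

Let $B$ be the last component listed, and let $O_0$ be the union of the earlier ones. Put $s_B=z-|O_0|$, so that $1\le s_B\le|B|$. Call $O$ *standard* if it consists of $O_0$ and any $s_B$ nodes of $B$. A standard set consists of $z$ farthest nodes, so $(S,O)$ is optimal for every standard $O$.

Let $P$ be the stage just before $B$ merges with its sibling. That sibling meets $S$; fix a server $a$ in it. Each listed component is a union of components of $P$, and each component of $P$ that misses $S$ lies in a listed component. Hence $P$ consists of $B$, components inside $O_0$, and components that meet $S$. Call the last kind *served*. They are disjoint from $O_0\cup B$.

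At most $z$ components of $P$ miss $S$, since each contains an outlier. At most $|S\setminus G|\le z$ served components miss $G$. So at most $2z$ components of $P$ miss $G$. By the choice of the blocks, every component of $P$ is a union of blocks.

**Lemma 4** *Let $C\in P$ be served.*

(a) *$S\cap C$ is a prefix of $C$ that contains $G\cap C$.*

(b) *Every server in $C$ other than its leader belongs to $G^+$.*

(c) *Every node of $C$ has a nearest server in its own cell.*

*Proof of Lemma 4* Fix a standard $O$.

(a) If $|G\cap C|\ge2$, then $K_G(g)\subseteq C$ for each $g\in G\cap C$, and Lemma 3 gives $G\cap C\subseteq S$. So in all cases $|S\cap C|\ge|G\cap C|$.

Replace $S\cap C$ by the prefix of the same length, which contains $G\cap C$. Costs outside $C$ do not change. The total cost inside $C$ does not increase, by Lemma 1(b). The set $G\setminus S$ can only shrink, and the sum of positions decreases unless $S\cap C$ was already a prefix. Minimality of (3) proves (a).

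(b) Suppose that such a server $x$ has position $j>k+z$. The $j$ components $K_{G_j}(x')$, $x'\in G_j$, are disjoint. So one of them, $K=K_{G_j}(x')$, misses $S\cup O$. Then $x'$ is the leader of $K$ and precedes $x$.

Both $K$ and its sibling meet $G_j$, so both have their leaders in $G_j$. For the non-preferred one, $H$ equals the gain of its leader, which is at least $\gamma(x)$. For the preferred one, $H$ is no smaller. Hence $H(K)\ge\gamma(x)$.

Replace $x$ by $x'$. A component whose only server was $x$ lies inside $C$, and by (a) it is led by $x$. Such components add at most $\gamma(x)$ to (1). The components inside $K$ that are led by $x'$ contain no outlier, and they remove $H(K)$ from (1). So the new solution is optimal. Since $x\notin G$ and $x'$ precedes $x$, it has a smaller value of (3), a contradiction.

(c) Let $y\in C$, and let $D\subseteq C$ be the smallest component that contains $y$ and meets $S$. By (a), its leader $u$ is a server nearest to $y$. If $D$ misses $G$, then $u$ and $y$ lie in one cell. Otherwise $D$ is also the smallest component that contains $y$ and meets $G$, because $G\cap C\subseteq S$. Then $u$ is the owner of $y$. □

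Parts (a) and (b) give Constraint 2 for every standard $O$. They also show that a plain block $Q$ either lies in $O_0\cup B$, or lies in a served component and has $S\cap Q=G\cap Q$. With (c), we obtain the following fact.

(∗) *Let $g'$ be a server in a plain block. Then $V_{g'}$ contains no outlier and contributes exactly $v(g')$ to the total cost. Removing $g'$ raises the cost of no node outside $V_{g'}\cup O_0\cup B$.*

**Lemma 5** *Let $Q$ be a plain block that misses $S$. Then either $Q$ is marked in M2, or $Q=B=V_g$ for some $g\in G$.*

*Proof of Lemma 5* Take $g\in G\cap Q$. If $G\cap B=\{g\}$, then $B\subseteq V_g\subseteq Q\subseteq B$, and we are done. Otherwise, we claim that some standard $O$ contains $V_g$ and leaves all inliers of $B$ in one cell.

If $|G\cap B|\le1$, then $g\notin B$. So $Q\subseteq O_0$ and $B$ lies in one cell, and any standard set will do.

If $|G\cap B|\ge2$, take $g_2\in G\cap B$ with $g_2\ne g$. Then $K_G(g_2)\subseteq B\cap V_{g_2}$. By Lemma 3, every standard set meets $K_G(g_2)$, so $|B\setminus K_G(g_2)|<s_B$. We can therefore choose a standard $O$ that contains $B\setminus K_G(g_2)$. This proves the claim.

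Put $s=|V_g|\le z$, and suppose that $Q$ is not marked in M2. Then there are $\lfloor z/s\rfloor+2$ nodes $g'\in G$ in plain blocks that have $|V_{g'}|=s$ and smaller rank than $g$.

If such a node $g'$ is not in $S$, then $V_{g'}\subseteq O_0\cup B$. With at most one exception, these cells lie in $O$. Besides $V_g$, the set $O$ contains at most $\lfloor z/s\rfloor-1$ cells of size $s$. So at least two of the nodes $g'$ are servers. Choose one with $g'\ne a$, and put
$$S'=(S\setminus\{g'\})\cup\{g\},\qquad O'=(O\setminus V_g)\cup V_{g'}.$$

The nodes of $V_g$ now pay at most $v(g)$, and we save $v(g')\ge v(g)$. The former inliers of $B$ still have the server $a$. By (∗), no other inlier pays more. So $(S',O')$ is optimal. It has the same first entry in (3) and a smaller second entry, a contradiction. □

*Proof of Theorem 2* Constraints 1 and 2 hold. By Lemma 5, Constraint 3 can fail only if $B=V_g$ is an unmarked block. Assume this, and put $s=s_B$.

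The block $B$ was eligible in M4 for this $s$. So M4 marked a block $Q'=V_{g'}\ne B$ with $e_s(Q')\le e_s(B)$. By Lemma 5, $Q'$ meets $S$, so $S\cap Q'=\{g'\}$. Let $S'=(S\setminus\{g'\})\cup\{g\}$, and let $O'$ consist of $O_0$ and $s$ nodes of $Q'$.

Since $Q'$ was not marked in M3, its sibling contains a block marked in neither M1 nor M2. By Lemma 5, that block meets $S$ or equals $B$. In both cases it meets $S'$. So each inlier of $Q'$ pays $h^+(Q')$.

The contribution of $Q'$ therefore changes by $e_s(Q')$, and that of $B$ changes by $-e_s(B)$. By (∗), no other inlier pays more. Thus $(S',O')$ is optimal.

Finally, $|G\setminus S'|=|G\setminus S|$, the block $Q'$ is marked and misses $S'$, and $B$ now has its greedy median and no outlier. All three constraints hold. □

## 4 Clustering algorithm

### 4.1 Optimal partitioning with outliers

**Theorem 3** *Given the MST and integers $k\ge1$, $z\ge0$ with $k+z\le n$, a solution of cost $\mathrm{OPT}(k,z)$ can be computed in time*
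$$O\Big(n\log n+z\cdot\min\{k,z\}\cdot\min\{k+z,\ z\log(z+1)\}\Big).$$
*This is $O(n\log n+z^3\log(z+1))$, and it is also $O(kn^2)$.*

***(see Proof 4)***

If the input is a dissimilarity matrix, as in [1], the MST takes $O(n^2)$ time. The total time is then linear in the size of the matrix for every $k$, provided that $z\le(n^2/\log n)^{1/3}$.

The algorithm has four steps.

**Step 1** (Ordering the nodes). Build the merge tree and sort the nodes as in Section 3.2. If $z=0$, take $S=G_k$ and go to Step 4.

**Step 2** (Marking). Compute the cells and the blocks, and carry out M1–M4.

**Step 3** (Solving the equivalent problem). Run Algorithm 1 below.

**Step 4** (Clustering). Grow the clusters from $S$ as in Section 3.1.

We now describe Step 3. The components that are unions of marked blocks form a binary forest $\mathcal F$ with $N$ leaves. Put $\kappa=\min\{k,z\}$. A *table* has entries $T[i,b]$ for $|i|\le\kappa$ and $0\le b\le z$, and all other entries are read as $\infty$. If $Y$ is the set of nodes processed so far, then $i$ records $|S\cap Y|-|G\cap Y|$ and $b$ records $|O\cap Y|$.

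A component $C\ne X$ that receives no server, while its parent does, is processed by
$$\mathrm{Miss}(C,T)[i,b]=\min_{0\le s\le|C|}\Big\{T\big[i+|G\cap C|,\ b-s\big]+(|C|-s)h^+(C)\Big\}.$$
A block $Q$ that receives servers is processed by
$$\mathrm{Hit}(Q,T)[i,b]=\min_j\Big\{T\big[i-j+|G\cap Q|,\ b\big]+c_Q(j)\Big\},$$
where $j$ ranges as in Constraint 2. For $C\in\mathcal F$ with children $C_1,C_2\in\mathcal F$, compute $U=\mathrm{Hit}(C_1,T)$ once, and put
$$\mathrm{Hit}(C,T)=\min\Big\{\mathrm{Hit}\big(C_2,\min\{U,\mathrm{Miss}(C_1,T)\}\big),\ \mathrm{Miss}(C_2,U)\Big\}.\tag{4}$$
Minima of tables are taken entry by entry.

```
Input: the forest F and the unmarked blocks
Output: an optimal set of servers

1: set all entries of T to infinity
2: T[0,0] = sum of c_Q(|G ∩ Q|) over the unmarked blocks Q
3: for each root R of F do
4:     if R = X then T = Hit(R,T)
5:     else T = min{ Hit(R,T), Miss(R,T) }
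6: end for
7: trace back the choices that attain T[0,z]
8: return the chosen prefixes, with G ∩ Q for each unmarked block Q
```

**Algorithm 1** Solving the equivalent problem.

**Table 1** Time complexity

| Step | Time |
|---|---|
| 1 | $O(n\log n)$ |
| 2 | $O(n\log n)$ |
| 3 | $O(n+(N+z)\kappa z)$ |
| 4 | $O(n\log n)$ |

### 4.2 One additional server

When $z$ is a constant fraction of $n$, Step 3 dominates. One additional server removes the dependence on $z$.

**Theorem 4** *Given the MST and integers $k\ge1$, $z\ge0$ with $k+z\le n$, one can find in $O(n\log n)$ time sets $S$ and $O$ with $|S|\le k+1$, $|O|=z$ and $\mathrm{Tcost}(S,O)\le\mathrm{OPT}(k,z)$.*

***(see Proof 5)***

### 4.3 Proof 4 – Theorem 3

**Correctness.** Formula (4) lists the three ways in which $C$ can receive servers: in both children, only in $C_2$, or only in $C_1$. Unrolling the recursion divides the union of the marked blocks into blocks that receive a prefix and components processed by Miss.

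The parent of each component processed by Miss contains a server. In (4), its sibling supplies one. For a root of $\mathcal F$, an unmarked block inside its parent does. So each inlier of such a component $C$ costs exactly $h^+(C)$. A block with a prefix of length $j$ and no outlier costs exactly $c_Q(j)$. Hence a finite final value $T[0,z]$ is the cost of a solution with $k$ servers and $z$ outliers.

Conversely, take the optimal solution of Theorem 2. It determines a sequence of choices in the recursion. For every set $Y$,
$$\big||S\cap Y|-|G\cap Y|\big|\le|G\setminus S|\le\kappa,$$
so these choices stay inside the tables. Therefore $T[0,z]=\mathrm{OPT}(k,z)$.

**Running time.** Sorting and union–find give the merge tree. Gains, owners, cells and marks need a constant number of tree traversals and sorts. By Lemma 1(b), the values $c_Q(j)$ for the blocks are suffix sums of gains. Steps 1, 2 and 4 thus take $O(n\log n)$ time.

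A table has $O(\kappa z)$ entries. Hit and Miss are each called at most once for each of the fewer than $2N$ components of $\mathcal F$. For fixed $i$, the entry $\mathrm{Miss}(C,T)[i,b]$ equals $(|C|-b)h^+(C)$ plus the minimum of
$$T\big[i+|G\cap C|,\ b'\big]+b'h^+(C)\qquad\text{over }\ b-|C|\le b'\le b.$$
This is a sliding-window minimum, so one call takes $O(\kappa z)$ time.

Over all marked blocks, Constraint 2 allows at most $N+|G^+\setminus G|=N+z$ values of $j$. So the table operations take $O((N+z)\kappa z)$ time, and (2) gives the stated bound. It is $O(kn^2)$ because $k+z\le n$. □

### 4.4 Proof 5 – Theorem 4

For $t\ge0$, put
$$f_t(S)=\sum_{y\in X}\min\{d(y,S),t\},\qquad L(t)=\min_{|S|=k}f_t(S)-zt.$$
Since $f_t(S)\le\mathrm{Tcost}(S,O)+zt$ for every solution, we have $L(t)\le\mathrm{OPT}(k,z)$. The function $L$ is concave and piecewise linear, and it does not increase beyond $h(X)$. Let $\tau\in[0,h(X)]$ maximize it.

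**Construction.** Let $S^+$ minimize $f_t$ for all $t$ slightly above $\tau$, and let $S^-$ do so for all $t$ slightly below. If $\tau=0$, take $S^-=S^+$. Both sets minimize $f_\tau$. Put $u(S)=|\{y:d(y,S)>\tau\}|$. The one-sided derivatives of $L$ give
$$u(S^+)\le z\le|\{y:d(y,S^-)\ge\tau\}|,$$
where the second inequality is trivial if $\tau=0$.

If $u(S^-)\le z$, discarding the $z$ nodes farthest from $S^-$ leaves the cost $f_\tau(S^-)-z\tau=L(\tau)$, and we are done.

Otherwise apply Lemma 2 to $S^-$ and $S^+$, with all edge weights truncated at $\tau$. Exchanging the pairs one after another gives sets $S^-=S_0,S_1,\dots,S_p=S^+$. By Lemma 2, each of them minimizes $f_\tau$. Bisection finds an index $i$ with $u(S_i)>z\ge u(S_{i+1})$. Let $S=S_i\cup S_{i+1}$, which has $k+1$ nodes.

Let $\varphi(b)$ be the sum of the $n-b$ smallest values $d(y,S)$. This is a convex function of $b$. For $j\in\{i,i+1\}$, discarding the nodes with $d(y,S_j)>\tau$ shows that
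$$\varphi(u(S_j))\le f_\tau(S_j)-\tau u(S_j)=L(\tau)+\tau\big(z-u(S_j)\big).$$
Convexity gives $\varphi(z)\le L(\tau)\le\mathrm{OPT}(k,z)$.

**Running time.** Let $t_1<t_2$ be consecutive distinct levels, with $t_2=\infty$ if $t_1=h(X)$. Let $P$ be the stage reached after inserting all edges of weight at most $t_1$. For $t$ between $t_1$ and $t_2$, a component $C\in P$ contributes $|C|t$ to $f_t$ if it has no server, and at best $c_C(j)$ if it has $j$ servers.

Give the leader of $C$ the value $|C|t-c_C(1)$, and give each other node $x$ of $C$ the value $\gamma(x)$. These are the successive savings in $C$. They are nonincreasing: if $C$ has children $C_1,C_2$, then
$$|C|t-c_C(1)\ge|C|h(C)-c_C(1)=\max\{H(C_1),H(C_2)\}\ge\gamma(x).$$
So $\min f_t$ equals $nt$ minus the sum of the $k$ largest values. It is attained by the corresponding nodes, with ties broken by position. In particular, $L(t)$ can be evaluated in $O(n)$ time by selection.

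By concavity, binary search finds a level with the largest value of $L$ in $O(n\log n)$ time. A maximizer $\tau$ lies in an interval adjacent to that level. On such an interval, subtract $(n-z)t/k$ from every value. Then $-L(t)$ is the sum of the $k$ largest of $n$ linear functions of $t$.

Ogryczak and Tamir [13] show that the sum of the $k$ largest of $n$ linear functions of one variable can be minimized over an interval in $O(n)$ time. This gives $\tau$. Sorting the functions on each side of $\tau$ by value, slope and position gives $S^-$ and $S^+$. The pairing takes $O(n)$ time, and so does each of the $O(\log n)$ bisection steps. □

## 5 Analysis

### 5.1 Optimality of the running time

**Theorem 5** *Let $k\ge1$, $z\ge0$ and $k+z\le n/2$. An algebraic computation tree that finds an optimal solution from a real-weighted MST on $n$ nodes has depth $\Omega(n\log n)$.*

Thus Theorem 3 is optimal in this model when $z\le n^{1/3}$ and $k+z\le n/2$.

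*Proof of Theorem 5* Ben-Or [14] proved that an algebraic computation tree deciding membership in a subset of $\mathbb R^r$ with $M$ connected components has depth $\Omega(\log M)-O(r)$. So deciding whether $(p_1,\dots,p_r)$ is a permutation of $(1,\dots,r)$ needs depth $\Omega(r\log r)$. We reduce this question to ours, with $r=\lfloor(n-k-z)/2\rfloor$ and $O(n)$ further operations.

First reject the input unless $1\le p_i\le r$ for all $i$, $\sum p_i=\sum i$ and $\sum p_i^2=\sum i^2$. Put $W=4r^2$. Build a *core* consisting of a hub $o$ and paths $o,a_i,b_i$ for $i=1,\dots,r$. The edge $oa_i$ has weight $W+p_i$. The edge $a_ib_i$ has weight $r^2+2p_i-p_i^2$, which lies between $0$ and $W$.

As the only server of the core, either of $a_i$ and $b_i$ has cost $\Lambda+F_i$, where
$$\Lambda=(2r-1)W+2r^2+r,\qquad F_i=2\sum_{j=1}^r\max\{p_i,p_j\}-p_i^2+p_i-r(r+1).$$
The hub has cost at least $2rW\ge\Lambda$.

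For a permutation, every $F_i$ is $0$. In general, let $p_{(1)}\le\dots\le p_{(r)}$ be the sorted values. The identity $\sum_{i,j}\max\{p_i,p_j\}=\sum_i(2i-1)p_{(i)}$ and the two tested equalities give
$$\sum_iF_i=4\sum_i i\,p_{(i)}-4\sum_i i^2=-2\sum_i\big(p_{(i)}-i\big)^2.$$
So the best single server of the core has cost at least $\Lambda$ exactly when the input is a permutation.

If $n-k-z$ is odd, add one more leaf to the core, joined to $o$ with weight $W+r$. This leaf is no better a server than the hub. It adds $W+r$ to each cost above, and we add the same amount to $\Lambda$.

Finally, attach $k+z-1$ far leaves to $o$ with weight $n(W+r)$. This exceeds the cost of serving the whole core from the hub. So in an optimal solution each far leaf is a server or an outlier, and the one remaining choice is a best single server of the core. We compute its cost in $O(n)$ operations and compare it with $\Lambda$. □

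### 5.2 Weakness analysis

We do not know whether the cubic dependence on $z$ is necessary. When $z$ is proportional to $n$, Theorem 3 gives only $O(kn^2)$, and near-linear time is obtained only with the additional server of Theorem 4. The number $z$ must be supplied, and all nodes have equal demand. Theorem 5 concerns real weights and does not cover algorithms that exploit the bits of integer weights. No experiments are reported here.

## 6 Conclusion

The greedy theorem for the connectivity cost extends to data with outliers. With $z$ outliers, at most $z$ greedy medians need to change, and the changes lie in $O(z\log(z+1))$ subtrees that can be found in advance. Given the MST, servers and outliers are optimized together in $O(n\log n+z^3\log(z+1))$ time. For $z\le n^{1/3}$ this equals the best bound without outliers, and for $k+z\le n/2$ no algebraic computation tree is asymptotically faster. Whether exact near-linear time is possible for every $z$ remains open.
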